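# Dimension-free minimax theorems for level sets with bounded Betti numbers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $a(y,x)$ be quasiconcave and lower semicontinuous on segments in $y$. Suppose that, at the level $\sup_y\inf_x a$, every lower level set of $a(y,\cdot)$ is nonempty and compact, and that its reduced Čech cohomology modulo a prime $p$ has total dimension at most $b$, where $b\ge1$, and vanishes above degree $j$. We prove that the minimax equality holds once the minimizing player may use $6p^3b^{10}(j+1)$ points instead of one. This number does not depend on the dimension of either variable, and nothing is assumed about intersections of level sets. At least $b(j+1)/2$ points may be needed. If each level set has the mod 2 cohomology of a point or a sphere, and only $g$ dimensions of spheres occur, then $g+1$ points suffice. We give applications to mixed strategies, Carathéodory numbers and $\Phi$-conjugation.

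**Keywords:** minimax theorems, disconnected level sets, Betti numbers, Carathéodory number, Schur functors, $\Phi$-conjugation

## 1. Introduction

For nonempty sets $X,Y$ and a function $a:Y\times X\to\mathbb R$, put

$$a_*:=\sup_{y\in Y}\inf_{x\in X}a(y,x),\qquad a^*:=\inf_{x\in X}\sup_{y\in Y}a(y,x).$$

Since von Neumann (1928) and Sion (1958), many proofs of the equality $a_*=a^*$ have rested on the shape of the level sets

$$X_\alpha(y):=\{x\in X:\ a(y,x)\le\alpha\}.$$

Topological minimax theorems use assumptions of three main kinds (see Simons, 1995; Greco and Horvath, 2002). The level sets may be contractible or acyclic (Debreu, 1952, building on Eilenberg and Montgomery, 1946). All their finite intersections may be connected (Terkelsen, 1972; König, 1992). If $Y$ is an interval, connectedness of the individual level sets is enough (Ricceri, 1993).

Level sets of $\Phi$-convex functions, that is, of pointwise suprema of members of a class $\Phi$, often have none of these properties. Bednarczuk and Syga (2014) therefore looked for minimax theorems which allow disconnected level sets. They ended by asking whether connectedness reappears in a suitable weak topology. Their work raises a general question: what remains of the minimax theorem when the level sets have a bounded number of components and holes?

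The equality itself does not remain. For $a(y,x)=\langle y,x\rangle$, with $x$ on the unit circle and $y$ in the unit disc, we have $a_*=0$ and $a^*=1$. However, two antipodal points close the gap. This suggests studying

$$a_k^*:=\inf_{x_1,\dots,x_k\in X}\ \sup_{y\in Y}\ \min_{1\le i\le k}a(y,x_i),\qquad a^*=a_1^*\ge a_2^*\ge\dots\ge a_* .$$

If $a$ is concave in $y$, then $a_k^*$ is the value obtainable with mixed strategies having at most $k$ atoms.

The classical bounds on $k$ grow with $m=\dim Y$. Helly's theorem leads to $m+1$ points (Bohnenblust, Karlin and Shapley, 1950). For bilinear functions the question concerns Carathéodory numbers, which can be lowered by connectedness or by convexity of projections (Fenchel, 1929; Bárány and Karasev, 2012). For quadratic forms, $O(\sqrt m)$ points suffice (Barvinok, 1995; Pataki, 1998). Homological conditions also yield transversal and Helly theorems (Alon, Kalai, Matoušek and Meshulam, 2002; Goaoc, Paták, Patáková, Tancer and Wagner, 2017), but there they concern the nerve of a family or all its intersections.

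We prove a bound which involves only the individual level sets. Throughout, $p$ is a prime, $b\ge1$ and $j\ge0$ are integers, and $\tilde H^*$ is reduced Čech cohomology with coefficients in $\mathbb F=\mathbb F_p$.

**Definition 1** A nonempty compact Hausdorff space $Z$ is *$(b,j)$-bounded modulo $p$* if $\sum_i\dim\tilde H^i(Z)\le b$ and $\tilde H^i(Z)=0$ for $i>j$.

Suppose that $a$ is quasiconcave and lower semicontinuous on segments in $y$, and that all the sets $X_{a_*}(y)$ are $(b,j)$-bounded modulo $p$. Our main result (Theorem 1) gives

$$a_k^*=a_*\qquad\text{for}\qquad k=6p^3b^{10}(j+1).$$

Both $X$ and $Y$ may be infinite-dimensional. No bound exists in terms of $b$ alone or of $j$ alone, and the linear growth in $j$ is optimal.

In Section 2 we show that, if $k$ points do not suffice, the level sets define a complex of sheaves whose first $k$ tensor powers all have their cohomology in the same single degree. Tensor powers raise the degrees of the stalks, so this forces extensive cancellation. In Section 3 we construct summands of tensor powers for which such cancellation can be ruled out. The minimax theorems are proved in Section 4, and Section 5 gives lower bounds. Section 6 contains the applications, and Section 7 answers the question of Bednarczuk and Syga.

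## 2. Transversals and a complex of sheaves

Let $X$ be a Hausdorff space, $Y$ a nonempty convex subset of a real vector space, $a:Y\times X\to\mathbb R$ and $\alpha\in\mathbb R$. We use two assumptions:

**(A1)** for every $x\in X$, the function $a(\cdot,x)$ is quasiconcave and its restriction to each segment in $Y$ is lower semicontinuous;

**(A2)** for every $y\in Y$, the set $X_\alpha(y)$ is nonempty and compact.

Every function which is concave in $y$ satisfies (A1).

**Definition 2** A *$k$-transversal* is a set of at most $k$ points of $X$ which meets $X_\alpha(y)$ for every $y\in Y$.

The existence of a $k$-transversal implies $a_k^*\le\alpha$.

**Lemma 1** *Assume (A1) and (A2), and suppose that there is no $k$-transversal. Then there are a compact set $X_0\subset X$ and a set $U\subset Y$, affinely isomorphic to a nonempty open convex subset of some $\mathbb R^m$, such that:*

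(i) *$X_\alpha(y)\subset X_0$ for $y\in U$;*

(ii) *the set $R:=\{(y,x)\in U\times X_0: a(y,x)\le\alpha\}$ is closed in $U\times X_0$;*

(iii) *any $k$ of the open convex sets $S_x:=\{y\in U:a(y,x)>\alpha\}$, $x\in X_0$, have a common point.*

**Proof** Suppose that for each finite $F\subset Y$ some set $\{x_1^F,\dots,x_k^F\}$ meets all $X_\alpha(y)$, $y\in F$. Take an ultrafilter on the finite subsets of $Y$ which contains $\{F:y\in F\}$ for each $y$. Let $x_i$ be the limit of $x_i^F$ along it if this limit exists, and an arbitrary point otherwise. For each $y$ there is an $i$ such that $\{F:x_i^F\in X_\alpha(y)\}$ belongs to the ultrafilter, and then $x_i\in X_\alpha(y)$ by compactness. This gives a $k$-transversal, a contradiction.

Hence there is a finite $F$ such that no $k$ points meet all $X_\alpha(y)$, $y\in F$. Let $U$ be the relative interior of $\operatorname{conv}F$ and let $X_0:=\bigcup_{y\in F}X_\alpha(y)$. Quasiconcavity gives (i).

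Let $y\in U$ and $a(y,x)>\alpha$. By (A1), $y$ is interior to a small $m$-simplex $\Delta\subset U$ whose vertices $y_i$ satisfy $a(y_i,x)>\alpha$. Then $a>\alpha$ on the neighbourhood $\Delta\times(X_0\setminus\bigcup_iX_\alpha(y_i))$ of $(y,x)$. This proves (ii).

Given $x_1,\dots,x_k$, some $y\in F$ satisfies $a(y,x_i)>\alpha$ for all $i$. These inequalities persist when $y$ is moved slightly towards a point of $U$, which proves (iii). □

We use sheaves of $\mathbb F$-vector spaces on locally compact Hausdorff spaces, with proper base change and the Künneth formula for $R\pi_!$ (Kashiwara and Schapira, 1990, Chapter II). For an open set $S$, the symbol $\mathbb F_S$ denotes the constant sheaf on $S$ extended by zero. Cohomology with compact supports is denoted by $H_c^*$.

**Proposition 1** *In the situation of Lemma 1 there is a complex $G$ of sheaves on $U$, bounded below, such that:*

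(i) *the cohomology sheaf $\mathcal H^i$ of $G$ has stalk $\tilde H^{i-1}(X_\alpha(y))$ at $y$;*

(ii) *for $1\le n\le k$, the space $H_c^q(U;G^{\otimes n})$ equals $\mathbb F$ if $q=m$ and is zero otherwise.*

**Proof** Let $C$ be the cone with base $X_0$. It is compact and contractible. Put $S:=(U\times C)\setminus R$ and $G:=R\pi_!\mathbb F_S$, where $\pi:U\times C\to U$ is the projection. By base change,

$$\mathcal H^i_y=H_c^i(C\setminus X_\alpha(y))=\tilde H^{i-1}(X_\alpha(y)).$$

The fibre $S_c$ of $S$ over $c\in C$ is either $U$ or one of the sets $S_x$. Put

$$S^{(n)}:=\{(y,c_1,\dots,c_n)\in U\times C^n:\ y\in S_{c_1}\cap\dots\cap S_{c_n}\}.$$

The Künneth formula over $U$ gives $H_c^*(U;G^{\otimes n})=H_c^*(S^{(n)})$.

Now let $\rho:U\times C^n\to C^n$ be the other projection. On stalks, the morphism $R\rho_!\mathbb F_{S^{(n)}}\to R\rho_!\mathbb F_{U\times C^n}$ induces the map

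$$H_c^*(S_{c_1}\cap\dots\cap S_{c_n})\to H_c^*(U).$$

For $n\le k$ it comes from an inclusion of nonempty open convex subsets of $\mathbb R^m$, so it is an isomorphism. Therefore $H_c^*(S^{(n)})=H_c^*(U\times C^n)=H_c^*(U)$. □

Up to a shift, $G^{\otimes n}$ describes the fibrewise $n$-fold join of the level sets. Such joins were used for Carathéodory numbers by Bárány and Karasev (2012).

## 3. Tensor functors

The symmetric group $\Sigma_n$ acts on the $n$-th tensor power of a graded vector space, or of a complex, by permuting the factors with the usual Koszul signs.

**Definition 3** A *tensor functor of order $n\ge1$* is a functor $T(V)=\varepsilon V^{\otimes n}$, where $\varepsilon\in\mathbb F[\Sigma_n]$ is an idempotent. Its component of degree $s$ is denoted by $T^s(V)$. For finite-dimensional $V$ we put

$$s_T(V):=\min\{s:T^s(V)\ne0\},\qquad B_T(V):=T^{s_T(V)}(V),$$

with $s_T(V)=\infty$ and $B_T(V)=0$ if $T(V)=0$.

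A tensor product of tensor functors is a tensor functor. The orders add, and

$$s_{T\otimes T'}=s_T+s_{T'},\qquad B_{T\otimes T'}(V)=B_T(V)\otimes B_{T'}(V).\tag{1}$$

Let $\mathcal V$ be the category of graded $\mathbb F$-vector spaces of total dimension at most $b$, concentrated in degrees $1,\dots,j+1$, with linear maps preserving degrees. We keep one object from each isomorphism class. Then $\mathcal V$ has finitely many objects and morphisms.

The next construction adapts the idempotents of J. Smith (see Hopkins and Smith, 1998) and uses the tableaux of Berele and Regev (1987).

**Proposition 2** *There is a set $\mathcal T$ of at most $b^2$ tensor functors, each of order at most $(p-1)b^2$, which contains the identity functor and has the following properties.*

(i) *If $V\neq W$ in $\mathcal V$, then $s_T(V)\ne s_T(W)$ for some $T\in\mathcal T$.*

(ii) *For every nonzero $V\in\mathcal V$ there is $T\in\mathcal T$ such that $T(V)\neq0$ and all noninvertible endomorphisms of $V$ act on $T(V)$ as zero.*

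(iii) *For every $V\in\mathcal V$, the group $\operatorname{Aut}V$ acts faithfully on $\bigoplus_{T\in\mathcal T}B_T(V)$.*

**Proof** *Step 1: the functors.* Let $e,o\ge0$ and $e+o\le b-1$. Start with the rectangular Young diagram having $e+1$ rows and $o+1$ columns. Lengthen its $u$-th row by $(p-1)(e+1-u)$ boxes and its $v$-th column by $(p-1)(o+1-v)$ boxes. The resulting diagram $\lambda$ has

$$n\le(p-1)\frac{(e+o+1)(e+o+2)}2\le(p-1)b^2$$

boxes. It has two further properties:

(a) $(e+1,o+1)$ is its only box $(u,v)$ with $u>e$ and $v>o$;

(b) it contains every box $(u,v)$ with $u+v\le e+o+2$.

A box $(u,v)$ of the rectangle has hook length $1+p(e+1-u)+p(o+1-v)$. The other boxes form the staircase with rows $(p-1)e,\dots,p-1$ and the transpose of the analogous staircase for $o$. Their hook lengths have the form $pt+c$ with $1\le c\le p-1$. Thus the product $h_\lambda$ of all hook lengths is prime to $p$.

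The Young symmetrizer $c_\lambda$ satisfies $c_\lambda^2=h_\lambda c_\lambda$ (Fulton and Harris, 1991, Lecture 4). Hence $\varepsilon:=c_\lambda/h_\lambda$ is an idempotent of $\mathbb Z_{(p)}[\Sigma_n]$. Its reduction modulo $p$ defines a tensor functor $T_{e,o}$. Let $\mathcal T$ consist of these functors. There are at most $b(b+1)/2\le b^2$ of them, and $T_{0,0}$ is the identity.

*Step 2: the lowest degree.* Choose a homogeneous basis $z_1,\dots,z_d$ of $V$ with nondecreasing degrees. Call the letter $i$ even or odd according to the parity of $\deg z_i$. A *tableau* is a filling of $\lambda$ with letters $1,\dots,d$, weakly increasing in rows and columns, in which no even letter is repeated in a column and no odd letter is repeated in a row.

Consider the span of the basis tensors containing each $z_i$ exactly $\mu_i$ times. Over $\mathbb Q$, the corresponding $\Sigma_n$-module is induced from $\prod_i\Sigma_{\mu_i}$, with the trivial character for even letters and the sign character for odd ones. By Pieri's rules, the rank of $\varepsilon$ on it is the number of tableaux of content $\mu$. An idempotent matrix over $\mathbb Z_{(p)}$ has the same rank over $\mathbb Q$ and over $\mathbb F$, so this count is also valid over $\mathbb F$.

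Let $e_i$ and $o_i$ be the numbers of even and odd letters among $1,\dots,i$. In a tableau, an even letter fills a horizontal strip and an odd letter fills a vertical strip. By induction, the diagram filled by the letters $\le i$ does not contain the box $(e_i+1,o_i+1)$. Hence the entry in box $(u,v)$ is at least

$$\kappa(u,v):=\min\{i:\ u\le e_i\ \text{ or }\ v\le o_i\},$$

and no tableau exists if this set is empty for some box. If $\kappa$ is defined on all of $\lambda$, it is itself a tableau. By (b),

$$T_{e,o}(V)=0\quad\text{if }\dim V\le e+o.\tag{2}$$

Now let $0\le t<d$ and $T=T_{e_t,o_t}$. By (a), $\kappa$ equals $t+1$ in one box and is at most $t$ in all the others. Therefore

$$s_T(V)=c+\deg z_{t+1},\tag{3}$$

where $c$ depends only on $\deg z_1,\dots,\deg z_t$. Moreover, every tableau contributing to $B_T(V)$ has in each box a letter of the same degree as the letter of $\kappa$.

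*Step 3: the three properties.* For (i), let $t$ be the length of the longest common initial segment of the degree sequences of $V$ and $W$. Then $t\le b-1$, and (2) and (3) show that $T_{e_t,o_t}$ distinguishes $V$ from $W$.

For (ii), take $t=d-1$. Then $T(V)\ne0$ by (3). A noninvertible endomorphism factors through a space of dimension at most $t$, on which $T$ vanishes by (2).

For (iii), let $\gamma\in\operatorname{Aut}V$ act trivially on all $B_T(V)$. We show by induction on $i$ that $\gamma$ is the identity on the component $V^i$. Suppose that it is the identity on $V^{<i}$ and that $V^i\ne0$. Take $t=\dim V^{<i}$ and $T=T_{e_t,o_t}$.

By Step 2, $B_T(V)$ is a homogeneous component of $\varepsilon N$, where $N$ is spanned by the tensors with one factor in $V^i$ and all other factors in $V^{<i}$. We have $N\cong N'\otimes V^i$, where $\Sigma_n$ acts only on $N'$ and $\gamma$ acts only on $V^i$. Thus $B_T(V)\cong D\otimes V^i$ with $D\neq0$, and $\gamma$ acts on it as $\mathrm{id}\otimes\gamma|_{V^i}$. Hence $\gamma|_{V^i}=\mathrm{id}$. □

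Tensor powers of a faithful representation of a finite group detect all its simple modules (compare Steinberg, 1962). We need a quantitative version of this fact.

**Proposition 3** *Let $0\ne V\in\mathcal V$, let $E$ be a simple $\mathbb F[\operatorname{Aut}V]$-module, and let $T$ be a tensor functor with $T(V)\neq0$. There is a tensor product $T'$ of at least one and at most $pb^2$ members of $\mathcal T$ such that $E$ embeds in $B_{T\otimes T'}(V)$ and all noninvertible endomorphisms of $V$ act on this space as zero.*

**Proof** Put $\Gamma:=\operatorname{Aut}V$, so that $|\Gamma|\le p^{b^2}$. By Proposition 2(iii), the matrix entries of the representations $B_{T_1}(V)$, $T_1\in\mathcal T$, separate the points of $\Gamma$. Hence every function $\Gamma\to\mathbb F$ is a polynomial in these entries.

Fix a monomial order. Call a monomial *standard* if, as a function on $\Gamma$, it is not a linear combination of smaller monomials. The standard monomials form a basis of $\mathbb F^\Gamma$, their divisors are standard, and their exponents $\mu_i$ are at most $p-1$. Since $p^{\mu/(p-1)}\le\mu+1$ for $0\le\mu\le p-1$, counting the divisors of a standard monomial gives

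$$p^{\sum_i\mu_i/(p-1)}\le\prod_i(\mu_i+1)\le|\Gamma|\le p^{b^2}.$$

Thus monomials of degree at most $(p-1)b^2$ span $\mathbb F^\Gamma$. A monomial of degree $l$ is a matrix entry of a module

$$Q=B_{T_1}(V)\otimes\dots\otimes B_{T_l}(V),\qquad T_1,\dots,T_l\in\mathcal T.$$

So the regular module $\mathbb F^\Gamma$ is a quotient of a direct sum of such modules $Q$ with $0\le l\le(p-1)b^2$.

Take $T_0$ from Proposition 2(ii) and tensor this surjection with $D:=B_{T\otimes T_0}(V)$. The module $D\otimes\mathbb F^\Gamma$ is nonzero and free. Hence the new surjection splits, and its target contains a copy of $E$. Being simple, $E$ embeds in one of the summands $D\otimes Q$. Put $T':=T_0\otimes T_1\otimes\dots\otimes T_l$ and use (1). □

The last lemma of this section is a variant, with a margin, of the isolation lemma of Klivans and Spielman (2001).

**Lemma 2** *Consider a nonempty finite family of affine functions on $\mathbb R^\nu$ with distinct integer gradients. Suppose that each coordinate of the gradients takes at most $K$ values, and let $r\ge2$ be an integer. Then there are a point $\mathbf n\in\{1,\dots,2\nu Kr\}^\nu$ and a member $\ell$ of the family such that every other member $\ell'$ satisfies*

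$$\ell'(\mathbf n+\mathbf w)\ge\ell(\mathbf n+\mathbf w)+2\qquad\text{whenever }\|\mathbf w\|_1\le r-2.$$

**Proof** Let $\psi$ be the minimum of the family and put $N:=2\nu Kr$. On a line parallel to a coordinate axis, $\psi$ is concave and has at most $K-1$ breakpoints. Each breakpoint is at distance less than $r$ from at most $2r$ integer points of the line. Since $2r\nu(K-1)N^{\nu-1}<N^\nu$, there is $\mathbf n\in\{1,\dots,N\}^\nu$ such that $\psi$ is affine on each segment $\mathbf n+[-r,r]\mathbf e_i$.

Choose $\ell$ with $\ell(\mathbf n)=\psi(\mathbf n)$. Since $\ell\ge\psi$, we have $\ell=\psi$ on these segments. For $\ell'\neq\ell$, put $c:=\|\nabla(\ell'-\ell)\|_\infty\ge1$. The difference $\ell'-\ell$ is nonnegative at all points $\mathbf n\pm r\mathbf e_i$, so it is at least $rc$ at $\mathbf n$. At $\mathbf n+\mathbf w$ it is at least $(r-\|\mathbf w\|_1)c\ge2$. □

## 4. Main results

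Assume for the moment that (A1) and (A2) hold, that all sets $X_\alpha(y)$ are $(b,j)$-bounded modulo $p$, and that there is no $k$-transversal. Take $G$ from Proposition 1 and put $\mathcal H:=\bigoplus_i\mathcal H^i$. Every stalk of $\mathcal H$ is isomorphic to an object of $\mathcal V$. After truncation, $G$ is a bounded complex.

If $T$ is a tensor functor of order $n$, then $T(G)$ is a direct summand of $G^{\otimes n}$. Therefore

$$H_c^q(U;T(G))=0\qquad\text{for }q\neq m,\ \text{ provided }n\le k.\tag{4}$$

As we work over a field, the cohomology sheaves of $T(G)$ are $T^s(\mathcal H)$. Hence there is a spectral sequence

$$E_2^{q,s}=H_c^q(U;T^s(\mathcal H))\ \Longrightarrow\ H_c^{q+s}(U;T(G)).\tag{5}$$

Its differentials raise the total degree $q+s$ by one and strictly lower $s$.

To compare these sequences for different $T$, we decompose $T^s$ into simple functors, as in generic representation theory (Kuhn, 1994). Consider all functors $M$, not necessarily additive, from $\mathcal V$ to finite-dimensional $\mathbb F$-vector spaces. They are the finite-dimensional modules over the category algebra of $\mathcal V$, so they have composition series. Evaluation at an object is exact. If $L$ is simple and $L(V)\ne0$, then $L(V)$ is a simple module over the monoid algebra $\mathbb F[\operatorname{End}V]$, and it determines $L$ up to isomorphism (Green, 1980, Section 6.2, applied to the idempotent $\mathrm{id}_V$).

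Every such functor $M$ can be applied to $\mathcal H$. For an arbitrary graded space $W$, let $\widehat M(W)$ be the colimit of the spaces $M(V)$ over the category of maps $V\to W$ with $V\in\mathcal V$. The functor $\widehat M$ extends $M$. It commutes with filtered colimits, because the objects of $\mathcal V$ are finite-dimensional.

Let $M(\mathcal H)$ be the sheaf associated with the presheaf $O\mapsto\widehat M(\mathcal H(O))$. Its stalks are $M(\mathcal H_y)$, so $M\mapsto M(\mathcal H)$ is exact. For $M=T^s$ we recover the sheaf in (5), since the natural comparison map is an isomorphism on stalks. Put

$$\delta(M):=\min\{q:\ H_c^q(U;M(\mathcal H))\ne0\},\qquad\min\emptyset:=\infty.$$

By the long exact sequences, $\delta(M)$ is at least the minimum of $\delta$ over the composition factors of $M$.

For each isomorphism class of simple functors $L$ with $L(0)=0$, choose an object $V_L$ of least dimension with $L(V_L)\ne0$. For $V\in\mathcal V$ put

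$$\delta_V:=\min\{\delta(L):\ V_L=V\}.$$

If $L$ is a composition factor of $T^s$, then $L(0)=0$ and $T^s(V_L)\neq0$. Consequently,

$$s+\delta(L)\ge s_T(V_L)+\delta_{V_L}.\tag{6}$$

Noninvertible endomorphisms of $V_L$ factor through smaller objects, so they act as zero on $L(V_L)$. In particular, $L(V_L)$ is a simple $\mathbb F[\operatorname{Aut}V_L]$-module.

**Lemma 3** *In this setting, let $L$ be a simple functor with $L(0)=0$, let $V=V_L$, and suppose that $d:=\delta(L)=\delta_V<\infty$. Let $T$ be a tensor functor with $s:=s_T(V)<\infty$. If*

(i) *$s_T(W)+\delta_W\ge s+d+2$ for every $W\in\mathcal V$ other than $V$,*

(ii) *$L(V)$ embeds in $B_T(V)$ as an $\operatorname{Aut}V$-module, and the noninvertible endomorphisms of $V$ act on $B_T(V)$ as zero,*

*then $H_c^{s+d}(U;T(G))\ne0$.*

**Proof** Let $L'$ be a composition factor of some $T^{s'}$. If $L'(V)=0$, then $V_{L'}\neq V$. So (6) and (i) give

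$$s'+\delta(L')\ge s+d,\qquad\text{and}\qquad s'+\delta(L')\ge s+d+2\ \text{ if }L'(V)=0.\tag{7}$$

The embedding in (ii) respects all endomorphisms of $V$. Its image therefore generates a subfunctor $M\subset T^s$ with $M(V)\cong L(V)$. Exactly one composition factor of $M$ is nonzero at $V$, and it is isomorphic to $L$. Thus there are subfunctors $M_1\subset M_2\subset T^s$ with $M_2/M_1\cong L$ and $M_1(V)=0$.

By (7), $\delta(M_1)\ge d+2$ and $\delta(T^s/M_2)\ge d$. The first inequality shows that $H_c^d(U;M_2(\mathcal H))$ maps onto $H_c^d(U;L(\mathcal H))\ne0$. The second shows that it maps injectively into $H_c^d(U;T^s(\mathcal H))$. Hence $E_2^{d,s}\ne0$ in (5).

By (7), all terms of total degree less than $s+d$ vanish, so no nonzero differential arrives at $E^{d,s}$. A differential leaving this term lands in total degree $s+d+1$, in a row $s'<s$. There $T^{s'}(V)=0$, so the target vanishes by the second part of (7). Thus $E_\infty^{d,s}\neq0$. □

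We can now prove the main theorem.

**Theorem 1** *Let $X$ be a Hausdorff space, $Y$ a nonempty convex subset of a real vector space, $a:Y\times X\to\mathbb R$ and $\alpha\in\mathbb R$. Let $p$ be a prime, $b\ge1$ and $j\ge0$. If*

(i) *for every $x\in X$, the function $a(\cdot,x)$ is quasiconcave and lower semicontinuous on segments,*

(ii) *for every $y\in Y$, the set $X_\alpha(y)$ is nonempty, compact and $(b,j)$-bounded modulo $p$,*

*then, for $k=6p^3b^{10}(j+1)$, there are $x_1,\dots,x_k\in X$ such that*

$$\min_{1\le i\le k}a(y,x_i)\le\alpha\qquad\text{for all }y\in Y.$$

*In particular, if (i) and (ii) hold with $\alpha=a_*$, then $a_k^*=a_*$.*

**Proof** Suppose that there is no $k$-transversal, and use the notation introduced above.

*Step 1: isolating one object.* Let $\mathcal A:=\{V\in\mathcal V:\delta_V<\infty\}$. This set does not contain $0$. It is nonempty, since otherwise (5) and (6) would give $H_c^m(U;G)=0$, contrary to Proposition 1.

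Choose $\Lambda\subset\mathcal T$ maximal under inclusion such that

$$\mathcal A':=\{W\in\mathcal A:\ T(W)\ne0\text{ for all }T\in\Lambda\}$$

is nonempty. The set $\Lambda$ contains the identity functor, so $\nu:=|\Lambda|$ satisfies $1\le\nu\le b^2$. By maximality, the members of $\mathcal T\setminus\Lambda$ vanish on all of $\mathcal A'$.

For a vector $\mathbf n=(n_T)_{T\in\Lambda}$ of positive integers put $T_{\mathbf n}:=\bigotimes_{T\in\Lambda}T^{\otimes n_T}$. For $W\notin\mathcal A'$ we have $s_{T_{\mathbf n}}(W)+\delta_W=\infty$. For $W\in\mathcal A'$, formula (1) gives

$$s_{T_{\mathbf n}}(W)+\delta_W=\ell_W(\mathbf n):=\sum_{T\in\Lambda}n_Ts_T(W)+\delta_W.$$

By Proposition 2(i), the affine functions $\ell_W$, $W\in\mathcal A'$, have distinct gradients. The coordinates of these gradients lie in $\{1,\dots,K\}$, where $K:=(p-1)b^2(j+1)$.

Apply Lemma 2 with $r:=2pb^2+2\le3pb^2$. We obtain $V\in\mathcal A'$ and $\mathbf n\in\{1,\dots,2\nu Kr\}^\Lambda$ such that $T_{\mathbf n+\mathbf w}$ satisfies condition (i) of Lemma 3 for every nonnegative integer vector $\mathbf w$ with $\|\mathbf w\|_1\le2pb^2$.

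*Step 2: two nonzero cohomology groups.* Choose a simple functor $L$ with $V_L=V$ and $\delta(L)=\delta_V$. Apply Proposition 3 to $E=L(V)$ and $T_{\mathbf n}$. The additional factors are nonzero at $V$, so they belong to $\Lambda$. Thus there is $\mathbf w\ge0$ with $1\le\|\mathbf w\|_1\le pb^2$ such that $T_{\mathbf n+\mathbf w}$ also satisfies condition (ii) of Lemma 3.

Applying Proposition 3 again, now to $T_{\mathbf n+\mathbf w}$, gives a second such vector $\mathbf w'$. By Lemma 3,

$$H_c^{\ell_V(\mathbf u)}(U;T_{\mathbf u}(G))\ne0\qquad\text{for }\ \mathbf u=\mathbf n+\mathbf w\ \text{ and }\ \mathbf u=\mathbf n+\mathbf w+\mathbf w'.$$

Both functors have order at most

$$(p-1)b^2\,(2\nu^2Kr+2pb^2)\le(p-1)b^2\bigl(6p(p-1)b^8(j+1)+2pb^2\bigr)\le k.$$

By (4), $\ell_V(\mathbf n+\mathbf w)=m=\ell_V(\mathbf n+\mathbf w+\mathbf w')$. This is impossible, because $\ell_V$ is strictly increasing in every coordinate. □

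For $p=2$ and $b=1$ the same mechanism gives a nearly exact bound. The proof does not need the results of Section 3.

**Theorem 2** *Assume (A1) and (A2), and let $J$ be a set of $g\ge0$ nonnegative integers. Suppose that every $X_\alpha(y)$ has the mod 2 Čech cohomology of a point or of a sphere $S^i$ with $i\in J$. Then there is a $(g+1)$-transversal. In particular, if $\alpha=a_*$, then $a^*_{g+1}=a_*$.*

**Proof** Suppose not, and apply Proposition 1 with $p=2$ and $k=g+1$. Each stalk of $\mathcal H$ has at most two elements. Hence $\mathcal H^i\otimes\mathcal H^{i'}=0$ for $i\ne i'$, and $\sigma\mapsto\sigma^{\otimes n}$ is an isomorphism $\mathcal H^i\to(\mathcal H^i)^{\otimes n}$. So the only possibly nonzero terms of (5) for $G^{\otimes n}$ are

$$E_2^{q,ni}=H_c^q(U;\mathcal H^i),\qquad i\in J+1.$$

Let $d_i$ be the least $q$ for which this space is nonzero, with $d_i=\infty$ if there is none. Put $\psi(n):=\min_i(ni+d_i)$, and let $i(n)$ be the least minimizer. Proposition 1(ii) gives $\psi(k)\le m$. Since $\psi$ is strictly increasing, $\psi(n)<m$ for $n<k$.

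Fix $1\le n<k$ and put $i=i(n)$. The term $E_2^{d_i,ni}$ has the lowest total degree and cannot survive. Hence a nonzero differential leaves it, and some $i'<i$ satisfies $ni'+d_{i'}\le\psi(n)+1$. For every $i''\ge i$ we then have

$$(n+1)i'+d_{i'}\le\psi(n)+i\le(n+1)i''+d_{i''}.$$

Therefore $i(n+1)<i(n)$. We obtain $g+1$ distinct elements $i(1),\dots,i(k)$ of $J+1$, a contradiction. □

The case $g=0$ is the known minimax theorem for acyclic level sets.

**Corollary 1** *Let $a$ be concave in $y$ and satisfy the assumptions of Theorem 1 or Theorem 2. Let $k$ be the number of points given by that theorem. Then there are $x_1,\dots,x_k\in X$ and weights $t_i\ge0$ with $\sum_it_i=1$ such that*

$$\sum_{i=1}^kt_i\,a(y,x_i)\le\alpha\qquad\text{for all }y\in Y.\tag{8}$$

*If, moreover, $a\ge0$ and $\alpha=a_*$, then $a_*\le a^*\le k\,a_*$.*

**Proof** Let $\{x_1,\dots,x_k\}$ be a transversal. The concave functions $a(\cdot,x_i)-\alpha$ are nowhere simultaneously positive. By the theorem of Fan, Glicksberg and Hoffman (1957), some convex combination of them is nonpositive on $Y$. This is (8). One of the weights is at least $1/k$, and for $a\geq0$ the corresponding point satisfies $a(\cdot,x_i)\le k\alpha$. □

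## 5. Examples

The first example shows that both parameters $b$ and $j$ are needed.

**Example 1** Let $X$ be the disjoint union of $c$ copies of the unit sphere $S^j\subset\mathbb R^{j+1}$. Let $Y$ consist of the tuples $y=(A_1,\dots,A_c)$ of symmetric matrices with $\sum_i\operatorname{tr}A_i=0$. On the $i$-th copy put $a(y,x):=\langle A_ix,x\rangle$. Then $a_*=0$.

The part of $X_0(y)$ in the $i$-th copy is either empty or deformation retracts onto the unit sphere of the nonpositive spectral subspace of $A_i$. Hence $X_0(y)$ is $(2c-1,j)$-bounded modulo every prime.

Given fewer than $c(j+1)$ points, some copy, say the $i$-th, contains at most $j$ of them. Choose a unit vector $v$ orthogonal to these points. Put $A_i:=I-c(j+1)vv^{\mathsf T}$ and $A_l:=I$ for $l\ne i$. This defines $y\in Y$ with $a(y,\cdot)=1$ at all the given points.

Taking $c=\lceil b/2\rceil$, we see that the number of points in Theorem 1 cannot be less than $b(j+1)/2$. Taking $c=1$, we see that the number in Theorem 2 cannot be less than $g$.

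**Example 2** Let $Y$ be the standard simplex in $\mathbb R^n$, $n\ge2$. Let $X$ be a subcomplex containing all its vertices, and put $a(y,x):=\langle y,x\rangle$. Then $a_*=1/n$. The set $X_{1/n}(y)$ deformation retracts onto the subcomplex induced on $\{i:y_i\le1/n\}$.

The supports of the points of a transversal must cover all vertices. Indeed, if they miss the vertex $i$, take $y$ uniform on the other vertices.

Consequently, if all nonempty induced subcomplexes of $X$ are $(b,j)$-bounded modulo $p$, then $6p^3b^{10}(j+1)$ faces cover the vertices. For independence complexes of graphs, bounds of this kind were conjectured by Kalai and Meshulam and established by Scott and Seymour (2019). Here $X$ is an arbitrary complex, but $j$ enters the bound.

For the boundary of a pentagon we have $J=\{0,1\}$, and three faces are needed. Thus Theorem 2 is exact for $g=2$. The circle in Section 1 shows that it is exact for $g=1$.

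For the six-vertex triangulation of $\mathbb{RP}^2$, every nonempty proper induced subcomplex is contractible or homotopy equivalent to a circle. The whole complex is acyclic modulo odd primes. Any two triangles meet, so three faces are needed. Hence the prime 2 in Theorem 2 cannot be replaced by an odd prime.

**Example 3** Let $Y$ be the standard simplex in $\mathbb R^n$ and $X=\{1,\dots,n\}$. Put $a(y,x):=0$ if $x$ is the largest index with $y_x>0$, and $a(y,x):=1$ otherwise. The function $a$ is quasiconcave in $y$ and every $X_0(y)$ is a single point, but a transversal needs $n$ points. So the semicontinuity in (A1) cannot be omitted.

## 6. Convex hulls and Φ-conjugates of pointwise maxima

In this section $k=6p^3b^{10}(j+1)$. The first application is a Carathéodory theorem which does not involve the dimension.

**Corollary 2** *Let $X$ be a nonempty compact subset of a real Hausdorff locally convex space. Suppose that $X$ and its nonempty intersections with closed half-spaces are $(b,j)$-bounded modulo $p$. Then every point of $\overline{\operatorname{conv}}\,X$ is a convex combination of at most $k$ points of $X$. In particular, $\operatorname{conv}X$ is compact.*

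**Proof** Let $z\in\overline{\operatorname{conv}}\,X$, let $Y$ be the dual space, and put $a(y,x):=y(x-z)$. All sets $X_0(y)$ are nonempty, so Corollary 1 applies with $\alpha=0$. By (8), $y(\sum_it_ix_i-z)\le0$ for every $y$. Hence $z=\sum_it_ix_i$. □

Now let $\Phi$ be a class of real functions on $X$. The *$\Phi$-conjugate* of $f:X\to\mathbb R$ is

$$f^*(\varphi):=\sup_{x\in X}\{\varphi(x)-f(x)\},\qquad\varphi\in\Phi.$$

For functions $f_1,\dots,f_n$ and a point $\lambda$ of the standard simplex $\Delta_n\subset\mathbb R^n$, write $f_\lambda:=\sum_l\lambda_lf_l$. In convex analysis, the conjugate of $\max_lf_l$ is computed as $\inf_\lambda f_\lambda^*$. Bednarczuk and Syga (2014) studied this rule for two $\Phi$-convex functions. The following substitute holds with $k$ independent of the number of functions.

**Theorem 3** *Let $X$ be a compact Hausdorff space, $\Phi$ a class of continuous functions on $X$, and $f_1,\dots,f_n$ real-valued $\Phi$-convex functions. Fix $\varphi\in\Phi$ and put $\beta:=\inf_{\lambda\in\Delta_n}f_\lambda^*(\varphi)$. If the sets*

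$$\{x\in X:\ \varphi(x)-f_\lambda(x)\ge\beta\},\qquad\lambda\in\Delta_n,$$

*are $(b,j)$-bounded modulo $p$, then*

$$\beta=\max_{x_1,\dots,x_k\in X,\ t\in\Delta_k}\Bigl\{\sum_it_i\varphi(x_i)-\max_{1\le l\le n}\sum_it_if_l(x_i)\Bigr\}.\tag{9}$$

**Proof** For every $\lambda$, the expression in braces is at most $\sum_it_i(\varphi-f_\lambda)(x_i)\le f_\lambda^*(\varphi)$. Hence it is at most $\beta$.

The function $a(\lambda,x):=f_\lambda(x)-\varphi(x)$ is affine in $\lambda$ and lower semicontinuous in $x$, and $a_*=-\beta$ is finite. Apply Corollary 1 with $\alpha=-\beta$. Inequality (8), taken at the vertices of $\Delta_n$, shows that the value $\beta$ is attained. □

With one point in place of $k$, the right-hand side of (9) is $(\max_lf_l)^*(\varphi)$.

## 7. Final remarks

Bednarczuk and Syga (2014, Section 7) asked whether the sets $\{\lambda f+(1-\lambda)g\le\rho\}$ are connected in the topology $\tau_{\mathcal O}$ generated by their complements. In their setting $f$ and $g$ are $\Phi$-convex, and $\Phi$ is convex, symmetric and jointly convexlike. In general the answer is negative.

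Let $X$ be the unit circle in the $(u,v)$-plane and let $\Phi$ consist of the affine functions. From any point of the disc one can reach the circle along a direction in which two given affine functions do not increase. So $\Phi$ is jointly convexlike. Take

$$f(u,v):=|v|-u,\qquad g(u,v):=u.$$

Their additivity condition on supports holds because $g\in\Phi$. The set $\{\frac12f+\frac12g\le0\}$ consists of the two points $(\pm1,0)$, which are separated by the $\tau_{\mathcal O}$-open sets $\{f>0\}$ and $\{g>0\}$.

In this example $\min_X\max\{f,g\}>0$, whereas $\max_\lambda\min_X(\lambda f+(1-\lambda)g)=0$. Thus the conjugation formula in Theorem 5 of that paper requires an additional assumption. The two points $(\pm1,0)$ close the gap.

Two questions remain open. First, for fixed $p$ the optimal number of points in Theorem 1 lies between constant multiples of $b(j+1)$ and $b^{10}(j+1)$, and we have not determined its growth in $b$. Second, the proof uses the finiteness of the coefficient field. We do not know whether bounds on the rational cohomology alone imply a dimension-free theorem.
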